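\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathrm{id}}
\newcommand{\la}[1]{\langle #1\rangle}

\title{Spurious Modes and the Slow Spectrum of Semi-Lagrangian Schemes for Analytic Hypoelliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

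\begin{abstract}
Semi-Lagrangian discretisations of Hamilton-Jacobi-Bellman equations lead to wide stencil matrices whose small eigenvalues can have highly oscillatory eigenvectors. We determine these modes for the linear interpolation scheme with step $\sqrt{\Delta x}$ and a frozen control. We assume that the coefficients are periodic, real analytic and satisfy H\"ormander's condition, and that interpolation is active in every coordinate direction. The semigroup generated by the matrix is then asymptotic, in the maximum operator norm, to the exact semigroup plus a sum of modulated copies, each damped by an explicit potential. The terms are indexed by a lattice that is determined by the Lie brackets of the coefficients at a single point. This identifies, asymptotically and with multiplicities, all eigenvalues with bounded real part. It also shows that the scheme converges uniformly over bounded data if and only if the lattice is trivial. For uniformly elliptic operators in two or more dimensions, a change of the square root of the diffusion matrix makes the lattice trivial.
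\end{abstract}

\section{Introduction}

Semi-Lagrangian schemes \cite{CF,DJ} give monotone approximations of the Hamilton-Jacobi-Bellman (HJB) equation
\[
u_t-\inf_{\alpha\in\mathcal A}\Big\{\tfrac12\mathrm{tr}\big[\sigma^\alpha\sigma^{\alpha,T}D^2u\big]+b^\alpha\cdot Du+f^\alpha\Big\}=0,
\]
however degenerate the diffusion is. Each step of policy iteration freezes a feedback control. This leaves a linear operator $L=\frac12\mathrm{tr}[\sigma\sigma^TD^2]+b\cdot D$, where $\sigma(x)\in\R^{d\times P}$ has columns $\sigma_1,\dots,\sigma_P$. Write $h=\Delta x$ and $k=\sqrt h$, and let $\I$ be multilinear interpolation on $h\Z^d$. The linear interpolation semi-Lagrangian (LISL) scheme of \cite{DJ}, called Scheme 2 in \cite{RR}, replaces $L$ by
\begin{equation}\label{scheme}
L_hU(x)=\sum_{p=1}^P\frac{\I U(x+k\sigma_p)-2U(x)+\I U(x-k\sigma_p)}{2h}+\frac{\I U(x+hb)-U(x)}{h}.
\end{equation}

Reisinger and Rotaetxe Arto \cite{RR} observed for the Laplacian that $L_h$ has small eigenvalues with rapidly oscillating eigenvectors, and they linked this to the poor performance of geometric multigrid. They computed the spectrum when the stencil lands on mesh points and left open the case with interpolation. Variable coefficients were studied by experiment. This raises the question of which functions the scheme fails to damp. The answer decides what a coarse space must contain, and whether the scheme can be trusted for rough data.

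The first aim of this article is to describe $e^{tL_h}$ on all bounded mesh functions at once. We assume periodic analytic coefficients, H\"ormander's condition, and that no coordinate direction is free of interpolation. Theorem \ref{main} then states that, in the maximum operator norm,
\begin{equation}\label{intro}
e^{tL_h}=\sum_{n\in\Lambda}e^{2\pi\ii\mu_nt/k}\;e^{2\pi\ii\phi_n/k}\;e^{t(L-q_n)}\;e^{-2\pi\ii\phi_n/k}\,\I+o(1).
\end{equation}
Here $\Lambda$ consists of the $n\in\Z^P$ for which some function $\phi_n$ has $\sigma^TD\phi_n\equiv n$ and $L\phi_n$ equal to a constant $\mu_n$. The potentials $q_n\ge0$ are explicit, and the term $n=0$ is the exact semigroup. A Taylor expansion suggests the other terms, since each step of the stencil changes the phase of $e^{2\pi\ii\phi_n/k}$ by almost a multiple of $2\pi$. The main work is to prove that nothing else survives.

The second aim is to draw the consequences for the matrices. Under the same assumptions we obtain all eigenvalues with bounded real part, and exact criteria for norm convergence of the semigroup and of the implicit time step. The constant coefficient model turns out to be exceptional. For example, the degenerate Problem A of \cite{DJ,RR} has no spurious slow modes for any constant control with $\alpha_1+\alpha_2\neq0$.

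Error bounds for LISL schemes \cite{DJ,PRR} require regular data and do not see these modes. Total variation estimates and local limit theorems for approximations of diffusions are proved in \cite{BT,KM,BR,Rey}, for increments whose law has an absolutely continuous part. The increments of \eqref{scheme} take finitely many values. Lattice corrections for sums of independent variables go back to Esseen \cite{Es}, and their effect on binomial trees is analysed in \cite{Wa}. We know of no earlier analogue of \eqref{intro} for variable coefficients.

The proof borrows three ideas. Exchanging pieces of a random path is the method of Diaconis and Hough \cite{DH} for nilpotent groups, developed further in \cite{BB}. Pairing branches of an averaging operator to produce cancellation is due to Dolgopyat \cite{Do}. Extracting Bernoulli variables to gain smoothness on a lattice is classical \cite{Mc}.

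Section \ref{sec:bands} defines the terms in \eqref{intro} and states the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:spec} treats the spectrum, coarse spaces and examples, and Section \ref{sec:end} concludes.

\section{Spurious modes of the LISL scheme}\label{sec:bands}

Unmarked norms are maximum norms or the induced operator norms, and $\la n=1+|n|$. We fix $0<t_0<T$ and take $h$ small. The positive constants $C,c$ may change from line to line, but never depend on $h$.

\subsection{Brownian coordinates}

Write $L=\frac12\sum_{p=1}^PV_p^2+V_0$, with vector fields $V_p=\sigma_p$ and $V_0=b-\frac12\sum_p(D\sigma_p)\sigma_p$. Let $\DD(x)$ be the span at $x$ of the iterated brackets of $V_0,\dots,V_P$ of length at least two, and let $\Pi_x$ be the orthogonal projection onto it. We assume:
\begin{itemize}
\item[(A1)] $\sigma$ and $b$ are real analytic and $2\pi$-periodic in each variable.
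\item[(A2)] $V_1(x),\dots,V_P(x)$ and $\DD(x)$ span $\R^d$ for every $x$ (H\"ormander's condition).
\end{itemize}
Let $Z$ be the diffusion with generator $L$, driven by a Brownian motion $B$. By \cite[Corollary 3.25]{KS} and periodicity, its transition density satisfies, for some $K_0\ge1$,
\begin{equation}\label{KS}
|D_x^iD_y^jp_t(x,y)|\le Ct^{-K_0}\la{x-y}^{-d-1},\qquad i+j\le4,\quad 0<t\le T.
\end{equation}

\begin{definition}
A \emph{Brownian coordinate} with slope $\nu\in\R^P$ is a smooth function $\phi$ on $\R^d$ such that $\phi(0)=0$, $\sigma^TD\phi\equiv\nu$ and $L\phi$ is constant. The slopes form a linear space $\CC$, and we set $\Lambda=\CC\cap\Z^P$.
\end{definition}

\begin{proposition}\label{coord}
Assume (A1) and (A2). Each $\nu\in\CC$ is the slope of exactly one Brownian coordinate $\phi_\nu$, which is analytic and has a periodic gradient. For every $x$, the map $\nu\mapsto D\phi_\nu(x)$ is a linear bijection from $\CC$ onto $\DD(x)^\perp$. In particular, $\dim\DD(x)$ is constant and $\CC=\sigma(x)^T\DD(x)^\perp$.
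\end{proposition}

\begin{proof}
A function $\phi$ with $\phi(0)=0$ is a Brownian coordinate exactly when $V_0\phi,\dots,V_P\phi$ are all constant. In that case $D\phi\perp\DD$, so by (A2) the slope determines $D\phi(x)$ through a linear system of full rank. This gives uniqueness, analyticity, periodicity and injectivity.

For surjectivity we use a standard argument for analytic fields \cite{Na}. Let $\eta\perp\DD(x)$, and transport it as a covector $\eta_t$ along the flow of $V_i$. For any field $V$ we have $\frac d{dt}(\eta_t\cdot V)=\eta_t\cdot[V_i,V]$. If $V$ is a bracket, all derivatives of the analytic function $\eta_t\cdot V$ vanish at $t=0$. Hence $\eta_t\perp\DD$ for all $t$, and each $\eta_t\cdot V_j$ is constant.

By Chow's theorem these flows connect all points. So at every $y$ there is a covector $\omega(y)\perp\DD(y)$ with $\omega(y)\cdot V_j(y)=\eta\cdot V_j(x)$ for all $j$. It is unique and smooth by (A2). For $V,V'$ in the Lie algebra generated by the $V_j$,
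\[
d\omega(V,V')=V\omega(V')-V'\omega(V)-\omega([V,V'])=0 .
\]
Thus $\omega$ is closed, and it is the gradient of a Brownian coordinate.
\end{proof}

We write $\mu_\nu=L\phi_\nu$. For $n\in\Lambda$ we put $e_n=e^{2\pi\ii\phi_n/k}$ and $\omega_n=2\pi\mu_n/k$.

\subsection{The limit operators}

Let $\varpi(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. The numerical diffusion caused by interpolation in the $l$-th coordinate direction is measured by
\[
\Gamma^h_l(x)=\sum_{p=1}^P\varpi\big(\sigma_{lp}(x)/k\big)+\varpi\big(b_l(x)\big).
\]
Define $\Gamma_l$ by the same formula, with $\varpi(\sigma_{lp}/k)$ replaced by its mean value $1/6$ whenever the entry $\sigma_{lp}$ is not constant. Our last assumption is:
\begin{itemize}
\item[(A3)] If $b_l$ and the $l$-th row of $\sigma$ are all constant, then $\Gamma_l$ is bounded away from zero on the meshes considered.
\end{itemize}
This excludes the case, met in \cite{RR}, where the matrix decouples because no interpolation takes place. It holds automatically if $\CC=\{0\}$, since $x_l$ would be a Brownian coordinate for any such $l$.

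For $n\in\Lambda$ define
\begin{equation}\label{pot}
q_n=2\pi^2\Big[\frac14\sum_{p=1}^P\big(\sigma_p^TD^2\phi_n\,\sigma_p\big)^2+(b\cdot D\phi_n)^2+\sum_{l=1}^d\Gamma_l\,(\partial_l\phi_n)^2\Big],\qquad L_n=L-q_n .
\end{equation}
The potential $q_n$ is periodic, and its size and Lipschitz constant are at most $C|n|^2$. It depends on $h$ only through the constant entries of $\sigma$. We define $e^{tL_n}v(x)=\E_x[e^{-\int_0^tq_n(Z)}v(Z_t)]$, so that
\begin{equation}\label{short}
\|e^{rL_n}-e^{rL}\|\le Cr\la n^2 .
\end{equation}

\begin{proposition}\label{tail}
Assume (A1)--(A3). For every $m$ and all $t\ge t_0/2$, we have $\|e^{tL_n}\|\le C_m\la n^{-m}$.
\end{proposition}

\begin{proof}
Let $\Gamma=\min_l\Gamma_l$, so that $q_n\ge c|n|^2\Gamma$. A non-constant analytic function lies within $\delta$ of a given value on a set of measure at most $C\delta^c$ per period cell. By (A3), the same bound holds for $\{\Gamma\le\delta\}$.

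By \eqref{KS} there is an $a$ such that $\PP_x(\Gamma(Z_t)\le r^a)\le\frac14$ for small $r$ and $t\in[r/2,r]$. Markov's inequality then gives $\int_0^r\Gamma(Z)\ge r^{a+1}/4$ with probability at least $\frac12$. Take $r=|n|^{-1/(a+1)}$. For large $|n|$ we get $\|e^{rL_n}\|\le\frac12+e^{-c|n|}\le\frac34$, and hence $\|e^{tL_n}\|\le(3/4)^{\lfloor t/r\rfloor}$.
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A3). There is a function $\epsilon(h)\to0$ such that, for all $t\in[t_0,T]$ and all bounded mesh functions $U$,
\[
\sup_{h\Z^d}\Big|e^{tL_h}U-\sum_{n\in\Lambda}e^{\ii\omega_nt}\,e_n\,e^{tL_n}\big(\bar e_n\,\I U\big)\Big|\le\epsilon(h)\,\|U\| .
\]
If $\Lambda$ spans $\CC$, in particular if $\CC=\{0\}$ or $P=1$, one can take $\epsilon(h)=Ch^\beta$ for some $\beta>0$.
\end{theorem}

\section{Asymptotics of the discrete semigroup}\label{sec:proof}

We assume (A1)--(A3) throughout this section. We first find the waves that survive the wide steps, ignoring interpolation. We then show that the interpolation weights equidistribute. This lets us remove all wavelengths far below $k$ and follow the surviving waves in time.

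\subsection{Probabilistic representation}

Take independent Poisson clocks: one of rate $1/(2h)$ for each $p$ and each sign, and one of rate $1/h$ for the drift. Attach to them the vectors $\gamma(x)=\pm\sigma_p(x)/k$ and $\gamma(x)=b(x)$, respectively. When a clock rings, let $X$ jump from $x$ to $x+h\lfloor\gamma(x)+\upsilon\rfloor$, where $\upsilon$ is a new uniform point of $[0,1)^d$. Then $e^{tL_h}U(x)=\E_xU(X_t)$.

The same clocks drive a random flow $G_t$. It follows $V_0$ between rings and applies $\exp(\pm kV_p)$ when the clock $(p,\pm)$ rings. Let $W\in k\Z^P$ start at $0$, and let $W^p$ jump by $\pm k$ at those times. Set
\[
Y_t=G_t(x),\qquad Q^\nu_tv(x)=\E\big[e^{\ii\nu\cdot W_t}v(Y_t)\big].
\]
For $\nu\in\CC$ we have exactly
\begin{equation}\label{exact}
\phi_\nu(Y_t)=\phi_\nu(x)+\mu_\nu t+\nu\cdot W_t,\qquad \phi_\nu(Z_t)=\phi_\nu(x)+\mu_\nu t+\nu\cdot B_t .
\end{equation}

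We use three standard estimates. The difference $X-Y$ has drift $O(|X-Y|+h)$ and quadratic variation at rate $O(|X-Y|^2+h)$. Gronwall's lemma gives
\begin{equation}\label{strong}
\|X_t-Y_t\|_{L^2(\PP)}\le Ck\sqrt t,\qquad t\le1 .
\end{equation}
Kunita's moment inequality \cite{Ku} and Gronwall's lemma, applied to the derivatives of $G_t$, together with Sobolev embedding on the torus, give
\begin{equation}\label{flow}
\E\sup_{r\le t}\|G_r-\id\|_{C^m}^j\le C_{m,j}\,t^{j/2},\qquad h\le t\le1 .
\end{equation}
Finally, the generators of $X$ and $Y$ differ from $L$ by $O(h\|v\|_{C^4})$ on smooth $v$. Their weak error up to time $T$ therefore has the same size. This remains true for the pair $(Y,W)$. It also holds for the pair $(Y,DG^{-1})$, with test functions that are polynomial in the matrix.

\subsection{Waves that survive the wide steps}

For a point $y$ and a covector $\zeta$, define
\[
R^p_t=\zeta\cdot\big(V_p(y)-DG_t(y)^{-1}V_p(G_ty)\big).
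\]

\begin{proposition}\label{nondeg}
There are $A\ge2$ and $c>0$ such that, if $\tau$ is small, $h\le\tau^{4A}$, $|\zeta|\le2$ and $|\Pi_y\zeta|\ge\frac12$, then
\[
\PP\Big(\sup_{t\le\tau}\max_p|R^p_t|\ge\tau^A\Big)\ge c .
\]
\end{proposition}

\begin{proof}
Consider first the corresponding process for the diffusion. Its Stratonovich--Taylor expansion \cite[Chapter 5]{KP} is
\[
R^p_t=\sum_{1\le\|\kappa\|\le A}c^p_\kappa J_\kappa(t)+O(t^{(A+1)/2})\quad\text{in }L^4 .
\]
Here $J_\kappa$ is the iterated integral with multi-index $\kappa$, and $\|\kappa\|$ counts each index $0$ twice. The coefficients are, up to sign, the numbers $\zeta\cdot[V_{i_1},[\dots,[V_{i_j},V_p]]](y)$ with $j\ge1$. These brackets span $\DD(y)$. By compactness we can choose $A$ so that always
\[
\varrho^2:=\sum_{p,\kappa}(c^p_\kappa)^2\tau^{\|\kappa\|}\ge c\tau^A .
\]

The processes $J_\kappa$ are linearly independent on $[0,1]$, by induction and uniqueness of the semimartingale decomposition. As there are finitely many, they are already independent when restricted to some finite set of times $t_i$. By Brownian scaling, $S=\sum_{p,i}(R^p_{\tau t_i})^2$ satisfies $\E S\ge c\varrho^2$ and $\E S^2\le C\varrho^4$.

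The second and fourth moments of $R^p_t$ change by $O(h)=o(\varrho^4)$ when we pass to the jump flow, so both bounds persist. The Paley--Zygmund inequality gives $\PP(S\ge c\varrho^2)\ge c$, which implies the claim.
\end{proof}

For a fixed starting point $x$, put
\[
\chi(\eta,\nu)=\E e^{\ii(\eta\cdot Y_s+\nu\cdot W_s)},\qquad\chi^0(\eta,\nu)=\E e^{\ii(\eta\cdot Z_s+\nu\cdot B_s)} .
\]
The function $\chi$ has period $2\pi/k$ in each component of $\nu$.

\begin{proposition}\label{decay}
Let $K=6A+6$, $0<s\le\frac12$ and $h\le s^K$. Suppose that $\eta\in\DD(x)$, $|\eta|\le k^{-3/2}$, $|\nu|_\infty\le\pi/k$ and $|\eta|+|\nu|\ge s^{-K}$. Then, for every $m$,
\[
|\chi(\eta,\nu)|\le C_ms^m\la\eta^d .
\]
The same bound holds for $\chi^0$, without upper bounds on $\eta$ and $\nu$.
\end{proposition}

\begin{proof}
The statement for $\chi^0$ follows by letting $h\to0$. We may assume that $s$ is small, depending on $m$. Let $\xi=|\eta|$ and $u_t=Q^\nu_t(e^{\ii\eta\cdot{}})$, so that $\chi=u_s(x)$. By \eqref{flow}, $\|u_t\|_{C^j}\le C_j\la\eta^j$.

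Suppose first that $\xi\le s^{-K/3}$, so that $|\nu|\ge s^{-K}/2$. The generator of $Q^\nu$ is $-\lambda+\mathcal R$, where
\[
\lambda=h^{-1}\sum_p(1-\cos k\nu_p)\ge c|\nu|^2,\qquad\|\mathcal Rv\|_{C^j}\le C_j|\nu|\,\|v\|_{C^{j+2}} .
\]
Duhamel's formula gives
\[
\|u_{t+s/m}\|_{C^j}\le e^{-\lambda s/m}\|u_t\|_{C^j}+C_j|\nu|^{-1}\sup_{t\le t'\le s}\|u_{t'}\|_{C^{j+2}} .
\]
Applying this $m$ times bounds $|\chi|$ by $C_m\big((\la\eta^2/|\nu|)^m+e^{-\lambda s/m}\big)$, which suffices.

Now let $\xi>s^{-K/3}$, and set
\[
J=\lceil\log^2s\rceil,\quad\tau=\frac s{2J},\quad\varepsilon=\tau^{1/4},\quad r=\xi^{-1/2},\quad z=\min(k^{-1},\xi\tau^A),\quad\theta=z^{-2}.
\]
Then $h\le\tau^{4A}$, $h\le\theta\le r^2\tau$ and $\xi k=o(z)$.

\emph{Wave packets.} Fix $\psi\in C_c^\infty(\{|w|<1\})$ with $\int\psi=1$ and $\psi(0)\neq0$. For $\|v\|\le1$ define
\[
\mathcal T[v,a](y,\zeta)=\int v(y+rw)\,a(w)\,e^{-\ii r\zeta\cdot w}\,dw,\qquad\mathcal Tv=\mathcal T[v,\psi].
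\]
Let $a$ be supported in $\{|w|\le2\}$. Write $a(w)=\int_{|w'|\le3}\psi(w-w')a(w)\,dw'$, insert the Fourier integral of $a$, and split it at frequency $1/\tau$. Since $3r\le\varepsilon$ and $1/(r\tau)\le\varepsilon\xi$, this gives
\begin{equation}\label{amp}
|\mathcal T[v,a](y,\zeta)|\le C\|a\|_{C^{d+1}}\sup_{|y'-y|\le\varepsilon,\ |\zeta'-\zeta|\le\varepsilon\xi}|\mathcal Tv(y',\zeta')|+C_m\|a\|_{C^m}\tau^{m-d},\qquad m>d.
\end{equation}

\emph{Exchanging two pieces of the path.} Let $y$ be close to $x$ and $|\zeta-\eta|\le\xi/4$. Let $\tau_*$ be the first time at which $\max_p|R^p_t|\ge z$, capped at $\tau$, and put $G=G_{\tau_*}$. With independent clocks, let $F$ be the flow over time $\theta$, with driver $W'$, and let $H$ be the flow over time $2\tau-\theta-\tau_*$.

By the strong Markov property, the clock records concatenated in the order $G,F,H$ have the law of a record of length $2\tau$. So do those concatenated in the order $F,G,H$. The two records have the same endpoint $W_{2\tau}$, and their flows are
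\[
\Phi=H\circ F\circ G\qquad\text{and}\qquad\Phi\circ\Theta,\qquad\text{where }\Theta=G^{-1}\circ F^{-1}\circ G\circ F .
\]
By \eqref{flow}, outside an event of probability $O(\tau^m)$ the maps $G_t$, $t\le\tau$, and $H$ are within $\varepsilon$ of the identity in $C^{m+2}$, and $F$ is within $\varepsilon r$. On this good event, $\Phi^{\pm1}$ and $\Theta^{\pm1}$ are within $C\varepsilon$ and $C\varepsilon r$ of the identity in $C^{m+1}$.

Put $\Delta=\zeta\cdot(\Theta(y)-y)$ and $\tilde\zeta=D\Phi(y)^{-T}\zeta$. Changing variables gives
\[
\mathcal T(v\circ\Phi)(y,\zeta)=\mathcal T[v,a](\Phi y,\tilde\zeta),\qquad\mathcal T(v\circ\Phi\circ\Theta)(y,\zeta)=\mathcal T[v,a'](\Phi y,\tilde\zeta),
\]
with $a=\psi+O(\varepsilon)$ and $a'=e^{\ii\Delta}\psi+O(\varepsilon)$ in $C^m$. Indeed, the nonlinear part of $\Phi^{-1}$ and the variation of $\Theta^{-1}-\id$ over the packet each change the phase by $O(\xi\varepsilon r^2)=O(\varepsilon)$.

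With $f=F-\id$, linearisation gives
\[
\Theta(y)-y=f(y)-DG(y)^{-1}f(Gy)+O(\|f\|_{C^1}^2).
\]
At each point, $f=\sum_pW'^p_\theta V_p+O(\theta)$ in $L^2(\PP)$. Hence, on the good event, $\Delta$ differs from $\Delta_0=\sum_pW'^p_\theta R^p_{\tau_*}$ by $O(\xi\theta)=O(\tau)$ in $L^1(\PP)$. Moreover,
\[
\E\big[e^{\ii\Delta_0}\,\big|\,G,\tau_*\big]=\exp\Big(-\frac\theta h\sum_p\big(1-\cos kR^p_{\tau_*}\big)\Big).
\]
On the good event the jumps of $R^p$ are $O(\xi k)=o(z)$. Proposition \ref{nondeg}, applied to $\zeta/\xi$, therefore shows that $z\le\max_p|R^p_{\tau_*}|\le2z$ with probability at least $c$. As $kz\le1$, the exponential is then at most $e^{-1/3}$. It follows that $\E|\cos(\Delta_0/2)|\le1-c$.

We now average the two representations of $Q^\nu_{2\tau}v$ and apply \eqref{amp} to the $O(\varepsilon)$ parts of the amplitudes. The result is
\[
|\mathcal T(Q^\nu_{2\tau}v)(y,\zeta)|\le(1-c)\sup_{|y'-y|\le C\varepsilon,\ |\zeta'-\zeta|\le C\varepsilon\xi}|\mathcal Tv(y',\zeta')|+C_m\tau^{m-d}.
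\]

\emph{Iteration.} Since $J\varepsilon\to0$, we can apply this $J$ times. For $|\zeta-\eta|\le\xi/8$ and every $m$ we obtain $|\mathcal Tu_s(x,\zeta)|\le C_ms^m$. Fourier inversion gives
\[
\psi(0)u_s(x)=(2\pi)^{-d}\int\mathcal Tu_s(x,\eta+\vartheta/r)\,d\vartheta .
\]
The region $|\vartheta|\le r\xi/8$ contributes at most $C_m\xi^{d/2}s^m$. By \eqref{flow}, the $j$-th derivatives of $w\mapsto u_s(x+rw)\psi(w)e^{-\ii r\eta\cdot w}$ are $O((r\xi\sqrt s)^j)$. So the remaining region contributes at most $C_j\xi^{d/2}s^{j/2}$, for every $j>d$.
\end{proof}

\subsection{Short times and equidistribution of the weights}

Let $s=h^\alpha$ with $\alpha>0$ small, and fix $x$. Define $\phi(y)\in\CC$ by $\nu\cdot\phi=\phi_\nu$. By Proposition \ref{coord}, $\Psi(y)=(\phi(y),\Pi_xy)$ is a chart with values in $\CC\times\DD(x)$, on a ball around $x$ whose radius does not depend on $x$.

Given $v$ with $\|v\|\le1$, multiply it by a fixed cut-off equal to one near $x$, and write the product as $f\circ\Psi$. By \eqref{flow}, $f(\Psi Y_s)=v(Y_s)$ outside an event of probability $O(h^m)$, for every $m$. The same holds for $Z_s$.

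Let $f_\Omega$ be a smooth low-pass filter of $f$, with frequencies of size at most $\Omega\le k^{-3/2}$. We choose the multiplier equal to one near zero, so that $|\hat f_\Omega|\le|\hat f|\le C$ and $\|f-f_\Omega\|\le C_m\Omega^{-m}\|f\|_{C^m}$. By \eqref{exact},
\begin{equation}\label{fourier}
\E f_\Omega(\Psi Y_s)=(2\pi)^{-d}\int_{\CC\times\DD(x)}\hat f_\Omega(\nu,\eta)\,e^{\ii(\phi_\nu(x)+\mu_\nu s)}\,\chi(\eta,\nu)\,d\nu\,d\eta .
\end{equation}
By Proposition \ref{decay}, the integrand is $O(h^m)$ for every $m$ outside the sets
\[
\mathcal M_n=\{(\nu,\eta):|\eta|+|\nu-2\pi n/k|<s^{-K}\},\qquad n\in\Z^P .
\]
Each of these has measure at most $Cs^{-Kd}$.

Call an integer $M$ \emph{admissible} if every $n\in\Z^P\setminus\CC$ with $|n|\le M^3$ has distance at least $\sqrt k$ from $\CC$.

\begin{proposition}\label{meso}
Let $\alpha$ be small enough, and let $M\le s^{-1/4}$ be large and admissible. If $\|v\|\le1$ and $\|D^jv\|\le C_j(M/k)^j$ for all $j$, then
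\[
\Big\|e^{sL_h}v-\sum_{n\in\Lambda,\ |n|\le M^3}e^{\ii\omega_ns}\,e_n\,e^{sL}(\bar e_nv)\Big\|\le\frac CM .
\]
\end{proposition}

\begin{proof}
By \eqref{strong}, replacing $X_s$ by $Y_s$ costs $CM\sqrt s\le C/M$. Take $\Omega=M^2/k$, so that $\|f-f_\Omega\|\le C_mM^{-m}$.

Suppose that $\mathcal M_n$ meets the support of $\hat f_\Omega$. Then $|n|\le M^3$ and $\mathrm{dist}(n,\CC)\le ks^{-K}<\sqrt k$, so $n\in\Lambda$. On $\mathcal M_n$, periodicity and the weak error bound give
\[
\chi(\eta,\nu)=\chi^0(\eta,\nu-2\pi n/k)+O(hs^{-4K}).
\]
Off $\mathcal M_n$, this value of $\chi^0$ is $O(h^m)$ by Proposition \ref{decay}. We may therefore replace $\chi$ in \eqref{fourier} by the sum of these translates of $\chi^0$ over $n\in\Lambda$, $|n|\le M^3$. The cost is at most $CM^{3P}hs^{-K(d+4)}\le C/M$.

The $n$-th term is now $\E[f_\Omega(\Psi Z_s)e^{-2\pi\ii n\cdot B_s/k}]$. Replacing $f_\Omega\circ\Psi$ by $v$ in all terms costs $C_mM^{3P-m}$. By \eqref{exact}, $e^{-2\pi\ii n\cdot B_s/k}=e^{\ii\omega_ns}e_n(x)\bar e_n(Z_s)$, which gives the stated sum.
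\end{proof}

The next result says that the oscillating interpolation weights never resonate with the surviving waves.

\begin{proposition}\label{weights}
There is $\beta_1\in(0,\frac12)$ with the following property. Let $g$ be a non-constant entry of $\sigma$, let $j\in\Z\setminus\{0\}$ and $n\in\Lambda$ satisfy $|j|+|n|\le h^{-\beta_1}$, and let $t\ge h^{\beta_1}$. Then
\[
\big\|e^{tL_h}\big(e^{2\pi\ii jg/k}e_n\,a\big)\big\|\le Ch^{\beta_1}\|a\|_{C^1}.
\]
Moreover, for $t\in[t_0/2,T]$, $\delta>0$ and any starting point,
\begin{equation}\label{bad}
\PP\big(\min_l\Gamma^h_l(X_t)\le\delta\big)\le C(\delta^c+h^c).
\end{equation}
\end{proposition}

\begin{proof}
Let $\|a\|_{C^1}=1$ and $v=e^{2\pi\ii jg/k}e_na$. No non-trivial combination $\lambda g+\phi_\nu$ is constant. Indeed, at a maximum of the periodic function $g$ we would get $D\phi_\nu=0$, hence $\nu=0$ and then $\lambda=0$.

By analyticity and compactness there is an $r$ such that every normalised combination has, at every point, a derivative of order between $1$ and $r$ of size at least $c$. Van der Corput's lemma \cite[Chapter VIII, Proposition 5]{St} then gives
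\[
|\hat f(\nu,\eta)|\le Ck^{1/r}\la\eta\qquad\text{for all }\nu\in\CC .
\]
Take $\Omega=1/(ks)$. At most $Cs^{-P}$ of the sets $\mathcal M_{n'}$ meet the support of $\hat f_\Omega$, and $v$ has Lipschitz constant at most $Ch^{-\beta_1}/k$. So \eqref{strong} and \eqref{fourier} yield
\[
\|e^{sL_h}v\|\le Ch^{-\beta_1}\sqrt s+Ck^{1/r}s^{-P-K(d+1)} .
\]
Choose $\alpha$ so small that the last term is at most $Cs$, and put $\beta_1=\alpha/4$. The first claim follows because $e^{tL_h}$ is a contraction.

For \eqref{bad}, fix $l$. If some $\sigma_{lp}$ is non-constant, apply the first claim with $n=0$ and $a=1$. By the Erd\H os--Tur\'an inequality, $\sigma_{lp}(X_t)/k$ is uniform modulo one up to a discrepancy $O(h^c)$, which suffices.

If $b_l$ is non-constant, bound the indicator of $\{\varpi(b_l)\le\delta\}$ by a function that is smooth at scale $\delta$. The weak error bound and \eqref{KS} give a probability of at most $C\delta^c+Ch\delta^{-4}$. We use this with $\max(\delta,h^{1/5})$ in place of $\delta$. The remaining case is covered by (A3).
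\end{proof}

\subsection{Smoothing by interpolation}

\begin{proposition}\label{micro}
Let $\rho_*\ge k$ be small. There is a probability measure $\varkappa$ on $h\Z^d$, supported in $\{|z|\le C\rho_*k\}$, with the following property. If $\|U\|\le1$, then $U*\varkappa$ has Lipschitz constant at most $C/(\rho_*k)$, and
\[
\|e^{tL_h}(U-U*\varkappa)\|\le C\rho_*^c,\qquad t\in[t_0,T].
\]
\end{proposition}

\begin{proof}
Let $k\le\rho\le\rho_*$. Suppose that $\|U\|\le1$ and that $U$ has Lipschitz constant at most $C/(\rho k)$. We claim that
\begin{equation}\label{step}
|\E U(X_t+z)-\E U(X_t)|\le C\rho^c\qquad\text{for }z\in h\Z^d,\ |z|\le C\rho^{9/10}k .
\end{equation}
Put $s=\rho^{5/3}$ and $\delta=\rho^{1/15}$. Restart the flow chain $Y$ from $X_{t-s}$ at time $t-s$, and define
\[
\tilde X=X_{t-s}+h\sum\lfloor\gamma(Y_-)+\upsilon\rfloor .
\]
The sum runs over the rings in $(t-s,t]$ and uses the same $\upsilon$ as $X$.

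For real $y,y'$ and uniform $\upsilon$, the difference $\lfloor y+\upsilon\rfloor-\lfloor y'+\upsilon\rfloor$ has mean $y-y'$ and variance at most $|y-y'|$. By \eqref{strong}, $\gamma(X)-\gamma(Y)=O(\sqrt s)$ in $L^2(\PP)$. Hence $X_t-\tilde X$ has compensator $\int(b(X)-b(Y))=O(ks^{3/2})$, and its martingale part has variance $O(hs^{3/2})$. Replacing $X_t$ by $\tilde X$ in \eqref{step} therefore costs $Cs^{3/4}/\rho=C\rho^{1/4}$.

Given $X_{t-s}$ and the clocks, the coordinates of $\tilde X/h$ are independent. Each is a constant plus a sum of independent Bernoulli variables, with variance $\Sigma_l=\sum\varpi(\gamma_l(Y_-))$. Such a sum is unimodal and its largest atom is at most $C\Sigma_l^{-1/2}$. So a unit shift changes its law by at most $C\Sigma_l^{-1/2}$ in total variation.

It remains to bound $\Sigma_l$ from below. It equals $h^{-1}\int_{t-s}^t\Gamma_l^h(Y)$ plus a martingale of variance $O(s/h)$. As $\Gamma_l^h$ has Lipschitz constant $C/k$, \eqref{strong} and \eqref{bad} give
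\[
\PP\big(\Gamma^h_l(Y_r)\le\delta/2\big)\le C(\delta^c+h^c+s\delta^{-2}),\qquad r\in[t-s,t].
\]
The inequalities of Markov and Chebyshev now show that
\[
\PP\Big(\min_l\Sigma_l\le\frac{\delta s}{8h}\Big)\le C\big(\delta^c+h^c+(s+h/s)\delta^{-2}\big)\le C\rho^c,
\]
where we used $h\le\rho^2$. Outside this event, the shift by $z$ costs at most $C(|z|/h)(\delta s/h)^{-1/2}\le C\rho^{1/30}$. This proves \eqref{step}.

Now let $\rho_j=\max(k,\rho_*^{(10/9)^j})$, and let $j_*$ be the first index with $\rho_{j_*}=k$. Every $U$ with $\|U\|\le1$ satisfies the Lipschitz bound for $\rho=k$. For $j=j_*,\dots,1$, average the current function over the mesh shifts in a cube of side about $\rho_{j-1}k$. By \eqref{step}, this changes $e^{tL_h}U$ by at most $C\rho_j^c$. The average has Lipschitz constant at most $C/(\rho_{j-1}k)$, with $C$ depending only on $d$. Finally, the errors sum to at most $C\rho_*^c$ and the side lengths to at most $C\rho_*k$.
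\end{proof}

\subsection{Propagation of modulated waves}

\begin{proposition}\label{wkb}
For $n\in\Lambda$ and $0\le t\le T$,
\[
\big\|e^{tL_h}(e_na)-e^{\ii\omega_nt}e_n\,e^{tL_n}a\big\|\le Ch^{\beta_1/5}\la n^{12}\|a\|_{C^4}.
\]
\end{proposition}

\begin{proof}
We may assume $|n|\le h^{-\beta_1}/2$, since otherwise the bound is trivial. Put $\varphi=2\pi\phi_n$. As $\sigma_p\cdot D\varphi\in2\pi\Z$,
\begin{align*}
\frac{e_n(x\pm k\sigma_p)}{e_n(x)}&=\exp\ii\Big(\frac k2D^2\varphi[\sigma_p,\sigma_p]\pm\frac h6D^3\varphi[\sigma_p,\sigma_p,\sigma_p]+O(k^3|n|)\Big),\\
\frac{e_n(x+hb)}{e_n(x)}&=\exp\ii\big(k\,b\cdot D\varphi+O(k^3|n|)\big).
\end{align*}
At $y=x+h\gamma$, with $x$ a mesh point, interpolation satisfies
\[
\I u(y)=u(y)+\frac{h^2}2\sum_l\varpi(\gamma_l)\,\partial_l^2u(y)+O(h^3\|u\|_{C^3}).
\]
We insert these expansions in \eqref{scheme}. The terms that are odd in the sign of the step cancel, and we obtain
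\begin{equation}\label{conj}
\bar e_nL_h(e_na)=\ii\omega_na+La-q_n^ha+O\big(k\la n^4\|a\|_{C^4}\big),
\end{equation}
where $q_n^h$ is \eqref{pot} with $\Gamma_l^h$ in place of $\Gamma_l$.

Let $\tilde q\ge0$ be a mollification of $q_n$ at scale $\varepsilon=h^{\beta_1/5}$, and let $a_t=e^{t(L-\tilde q)}a$. Then $\|\tilde q-q_n\|\le C\la n^2\varepsilon$. Differentiating the Feynman--Kac formula gives $\|a_t\|_{C^4}\le C(\la n^2/\varepsilon)^4\|a\|_{C^4}$. By \eqref{conj} and Duhamel's formula, the only term left to estimate is
\[
\int_0^t\big\|e^{(t-r)L_h}\big(e_n(q_n-q_n^h)a_r\big)\big\|\,dr .
\]
Since $\varpi(y)=\frac16-\sum_{j\ne0}e^{2\pi\ii jy}/(2\pi^2j^2)$, we have
\[
q_n-q_n^h=\sum_{\sigma_{lp}\text{ non-constant}}\ \sum_{j\neq0}j^{-2}(\partial_l\phi_n)^2e^{2\pi\ii j\sigma_{lp}/k}.
\]
Apply Proposition \ref{weights} when $|j|\le h^{-\beta_1}/2$ and $t-r\ge h^{\beta_1}$, and the trivial bound otherwise. The total error is at most $C\la n^{12}(\varepsilon+h^{\beta_1}\varepsilon^{-4})\|a\|_{C^4}$, as claimed.
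\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $s=h^\alpha$, with $\alpha$ so small that Proposition \ref{meso} applies and $h^{\beta_1/5}s^{-K_0}\le s$. Let $M$ be the largest admissible integer not exceeding $s^{-1/(3P+37)}$. Any fixed integer is admissible for small $h$, so $M\to\infty$. If $\Lambda$ spans $\CC$, the integer points outside $\CC$ stay a fixed distance from it, and $M$ is comparable to a power of $1/h$. It therefore suffices to bound the error by $CM^{-c}$ when $\|U\|\le1$.

Denote the sum in the theorem by $\mathcal K_t\I U$. Apply Proposition \ref{micro} with $\rho_*=M^{-1/2}$, and let $v$ be a mollification of $\I(U*\varkappa)$ at scale $k/M$. Then $v$ satisfies the assumptions of Proposition \ref{meso}, and
\[
\|e^{tL_h}(U-v)\|\le CM^{-c}.
\]
We apply Proposition \ref{meso} on $[0,s]$. On $[s,t]$ we apply Proposition \ref{wkb} to each amplitude $e^{sL}(\bar e_nv)$, whose $C^4$ norm is at most $Cs^{-K_0}$ by \eqref{KS}. This gives
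\[
e^{tL_h}v=\sum_{n\in\Lambda,\ |n|\le M^3}e^{\ii\omega_nt}e_n\,e^{(t-s)L_n}e^{sL}(\bar e_nv)+O\big(M^{-1}+M^{3P+36}s\big).
\]
By \eqref{short} and Proposition \ref{tail}, the right-hand side is $\mathcal K_tv+O(1/M)$.

Finally, $v$ is an average of translates $u(\cdot+z)$ of $u=\I U$ with $|z|\le C\rho_*k$. Moving the translation onto the kernel, \eqref{KS} and \eqref{short} give, for small $r$,
\[
\big\|e^{rL_n}\big(\bar e_n(u(\cdot+z)-u)\big)\big\|\le C\big(r\la n^2+|n|\rho_*+\rho_*r^{-K_0}\big).
\]
Take $r=\rho_*^{1/(2K_0)}$, apply $e^{(t-r)L_n}$, and sum over $n$ using Proposition \ref{tail}. We obtain $\|\mathcal K_t(v-\I U)\|\le CM^{-c}$.
\end{proof}

\section{Consequences for LISL matrices}\label{sec:spec}

By \eqref{KS} and \eqref{short}, for fixed $n$ the functions $e^{tL_n}v$ with $\|v\|\le1$ are equicontinuous in $(t,x)$ for $t\geq t_0$, uniformly in $h$. Also, for $m\neq n$ and $\psi$ in a bounded equicontinuous family,
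\begin{equation}\label{orth}
\|e^{tL_m}(\bar e_me_n\psi)\|\to0 .
\end{equation}
To see this, approximate $\psi$ by a smooth function, replace a short final factor $e^{rL_m}$ by $e^{rL}$, and integrate by parts. This is possible because $D\phi_{n-m}$ does not vanish.

\subsection{Convergence in operator norm}

\begin{corollary}\label{crit}
Assume (A1)--(A3), and fix $t>0$ and $\Delta t>0$. As $h\to0$:
\begin{enumerate}
\item[a)] $\|e^{tL_h}-e^{tL}\I\|\to0$ if and only if $\Lambda=\{0\}$.
\item[b)] $\|(I-\Delta tL_h)^{-1}-(I-\Delta tL)^{-1}\I\|\to0$ if and only if $\mu_n\neq0$ for all $n\in\Lambda\setminus\{0\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency in a) is Theorem \ref{main}. For b), write $(I-\Delta tL_h)^{-1}=\int_0^\infty e^{-r}e^{r\Delta tL_h}dr$. Very small and very large $r$ contribute little, and on the rest we apply the theorem. Each term with $\mu_n\ne0$ tends to zero by equicontinuity in time, since $|\omega_n|\to\infty$.

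For necessity, take $U=e_n$ with $n\neq0$. Then $\I e_n=e_n+O(h)$, so $e^{tL}\I U\to0$ by \eqref{orth}. By Proposition \ref{wkb},
\[
e^{tL_h}U=e^{\ii\omega_nt}e_n\,e^{tL_n}1+o(1),\qquad e^{tL_n}1\ge e^{-Ct|n|^2}.
\]
This proves a). If $\mu_n=0$, integrating in $t$ proves b).
\end{proof}

\begin{remark}
Part b) is a qualitative form of the approximation property in multigrid theory \cite{Ha}. When it holds, a coarse grid independent of $h$ represents the solution of the implicit step, for all right-hand sides of norm one, to any prescribed accuracy. When it fails, the missing functions are the waves $e_n$ with $\mu_n=0$, multiplied by coarse grid functions. Coarse spaces of this modulated form are used for the Helmholtz equation in \cite{BL}.
\end{remark}

\subsection{Eigenvalues}

Let $2\pi/h$ be an integer, and let $L_h$ act on periodic mesh functions. Let $L_n$ act on those functions $a$ for which $e_na$ is periodic. This is the Bloch condition
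\[
a(x+2\pi j)=e^{-2\pi\ii\phi_n(2\pi j)/k}a(x),\qquad j\in\Z^d .
\]
Then $e^{tL_n}$ is compact. Counting with algebraic multiplicity, define
\[
\mathcal S_h=\bigcup_{n\in\Lambda}\big(\ii\omega_n+\mathrm{spec}\,L_n\big).
\]

\begin{corollary}\label{eig}
Assume (A1)--(A3), and let $R>0$. There is a one-to-one pairing between eigenvalues of $L_h$ and members of $\mathcal S_h$ that includes all those, on either side, with real part at least $-R$. Paired numbers differ by $o(1)$ as $h\to0$. In particular, if $\Lambda=\{0\}$, the eigenvalues of $L_h$ with bounded real part converge to those of $L$, with the correct multiplicities.
\end{corollary}

\begin{proof}
It suffices to find such a pairing along a subsequence of any sequence of meshes. We may thus assume that the Bloch factors and the potentials $q_n$ converge. Viewed on one period cell, the operators $e^{tL_n}$ then converge in norm to compact semigroups. Choose $R'>R$ so that no limit generator has an eigenvalue with real part $-R'$.

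Let $t=t(h)\in[1,2]$, and pass to a further subsequence along which $t$ and all $e^{\ii\omega_nt}$ converge. On bounded sequences $(a_n)_{n\in\Lambda}$ of bounded functions, define
\[
\mathsf A(a_n)=\sum_ne^{\ii\omega_nt}e_n\,e^{tL_n/2}a_n\big|_{h\Z^d},\qquad\text{and let}\qquad\mathsf BU=\big(e^{tL_n/2}(\bar e_n\I U)\big)_n .
\]
Both operators are uniformly bounded, and $e^{tL_h}=\mathsf{AB}+o(1)$ by Theorem \ref{main}. By equicontinuity, \eqref{orth} and Proposition \ref{tail}, we have $\mathsf{BA}=\mathrm{diag}(e^{\ii\omega_nt}e^{tL_n})+o(1)$. This converges in norm to a compact operator.

The products $\mathsf{AB}$ and $\mathsf{BA}$ have the same non-zero eigenvalues and multiplicities, and
\[
(z-\mathsf{AB})^{-1}=z^{-1}\big(I+\mathsf A(z-\mathsf{BA})^{-1}\mathsf B\big).
\]
So these resolvents are uniformly bounded away from zero and from the limit spectrum. By Riesz projections, the non-zero eigenvalues of $e^{tL_h}$ converge to those of the limit, with multiplicities.

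Let $\lambda_j$ and $\lambda_j'$ be the members of $\mathrm{spec}\,L_h$ and $\mathcal S_h$ with real part above $-R'$. They are equal and bounded in number. Since $t(h)$ was arbitrary,
\[
\sum_je^{t\lambda_j}-\sum_je^{t\lambda_j'}\to0\qquad\text{uniformly on }[1,2].
\]
Pass to a subsequence along which the real parts converge and all differences of imaginary parts converge in $[-\infty,\infty]$. The numbers then fall into clusters of bounded diameter. Multiply by $e^{-\ii t\omega}$, where $\omega$ is an imaginary part from one cluster, and take the weak limit in $L^2(1,2)$. The other clusters disappear. Linear independence of exponentials then matches the $\lambda_j$ with the $\lambda_j'$ in this cluster.
\end{proof}

\subsection{Examples}

\begin{example}[The model problem]
Let $d=P=1$, $b=0$ and $\sigma>0$ constant. Let the interpolation weight $\gamma=\{\sigma/k\}$ stay away from $0$ and $1$. Then $\Lambda=\Z$ and $\phi_n=nx/\sigma$. The slow eigenvalues of the periodic version of the matrix in \cite[Section 3.1]{RR} are asymptotically
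\[
-\frac{\sigma^2}2\Big(j-\frac{2\pi n}{k\sigma}\Big)^2-\frac{2\pi^2n^2\gamma(1-\gamma)}{\sigma^2},\qquad j,n\in\Z .
\]
This agrees with a direct expansion of the symbol. Only interpolation separates the spurious bands $n\neq0$ from zero.
\end{example}

\begin{example}[Variable coefficients in one dimension]
Let $d=P=1$, and let $\sigma>0$ be non-constant. Then $\Lambda\ne\{0\}$ exactly when $b/\sigma-\sigma'/2$ is constant. For $b=\sigma\sigma'/2$, the spurious eigenvalues are those of the Bloch problems for
\[
\tfrac12(\sigma\partial_x)^2-2\pi^2n^2\Big[\tfrac12(\sigma')^2+\frac{1/6+\varpi(b)}{\sigma^2}\Big],\qquad n\neq0 .
\]
\end{example}

\begin{example}[Problem A of \cite{DJ,RR}]
Here $\sigma=\sqrt2(\sin y,\cos y)^T$ with $y=x_1+x_2$, and $b=\alpha$. Take a constant control with $a=\alpha_1+\alpha_2\ne0$. With $\vartheta=y+\pi/4$ and $\sigma'=d\sigma/dy$, one finds
\[
[V_0,V_1]=a\sigma'-2\sin^2\vartheta\,\sigma ,
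\]
so (A2) holds. A Brownian coordinate of slope $\nu$ must have $D\phi=\frac\nu2\sigma+\frac\nu a\sin^2\vartheta\,\sigma'$. This depends on $y$ alone, so it is a gradient only if
\[
\partial_1\phi-\partial_2\phi=\nu\big(2a^{-1}\sin^3\vartheta-\cos\vartheta\big)
\]
is constant. Hence $\CC=\{0\}$. On the torus this rank-one problem has no spurious slow modes, and $\|e^{tL_h}-e^{tL}\I\|\le Ch^\beta$ for $t\in[t_0,T]$.
\end{example}

The lattice $\Lambda$ depends on $\sigma$, and not only on $\sigma\sigma^T$. For $d\ge2$, choose an analytic $2\pi$-periodic curve $O$ in $SO(d)$, with $O(0)=I$, whose values have no common non-zero fixed vector. For $d=2$, rotation by the angle $\vartheta$ will do.

\begin{proposition}
Let $P=d\ge2$, assume (A1), and let $\sigma$ be invertible everywhere. For all large integers $m$, the matrix $\sigma(x)O(mx_1)$ defines the same operator $L$ and has $\CC=\{0\}$.
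\end{proposition}

\begin{proof}
A Brownian coordinate with unit slope $\nu$ has gradient $\sigma^{-T}O(mx_1)\nu$. Suppose one exists for infinitely many $m$, and pass to a limit $\nu$ of the slopes. Evaluate the curl of the gradient at $x=(\vartheta/m,0,\dots,0)$, divide by $m$, and let $m\to\infty$. We find that $\sigma(0)^{-T}O'(\vartheta)\nu$ is parallel to the first coordinate axis for every $\vartheta$. So $O(\vartheta)\nu$ stays on a line. It also stays on the unit sphere, so it is constant, contrary to the choice of $O$.
\end{proof}

For the Laplacian in two dimensions, the same formula for the gradient shows that $m=1$ suffices. The rotated scheme is monotone and first order consistent, and it uses the same number of interpolations.

\section{Conclusions}\label{sec:end}

For periodic analytic coefficients satisfying H\"ormander's condition, and with interpolation active in every direction, we have determined the slow part of the LISL matrix. It consists of the differential operator and one damped copy for each non-zero Brownian coordinate with integer slope. The oscillatory eigenvectors seen in \cite{RR} therefore reflect a rigid structure of the constant coefficient model. This structure can be detected from Lie brackets at one point. For uniformly elliptic operators in two or more dimensions, it can be removed by rotating the stencil.

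The results concern a frozen analytic control and do not treat boundaries or discontinuous policies. They identify what a coarse space has to represent, but they do not give a multigrid cycle of optimal complexity. The exponent $\beta$ obtained here is small, and its best value remains open.

\begin{thebibliography}{99}
\bibitem{BR} V. Bally and C. Rey. Approximation of Markov semigroups in total variation distance. \emph{Electron. J. Probab.}, 21, 2016.
\bibitem{BT} V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. \emph{Probab. Theory Related Fields}, 104, 1996.
\bibitem{BB} T. B\'enard and E. Breuillard. Local limit theorems for random walks on nilpotent Lie groups. arXiv:2304.14551.
\bibitem{BL} A. Brandt and I. Livshits. Wave-ray multigrid method for standing wave equations. \emph{Electron. Trans. Numer. Anal.}, 6, 1997.
\bibitem{CF} F. Camilli and M. Falcone. An approximation scheme for the optimal control of diffusion processes. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 29, 1995.
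\bibitem{DJ} K. Debrabant and E. R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. \emph{Math. Comp.}, 82, 2013.
\bibitem{DH} P. Diaconis and R. Hough. Random walk on unipotent matrix groups. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 54, 2021.
\bibitem{Do} D. Dolgopyat. On decay of correlations in Anosov flows. \emph{Ann. of Math.}, 147, 1998.
\bibitem{Es} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.}, 77, 1945.
\bibitem{Ha} W. Hackbusch. \emph{Multi-Grid Methods and Applications}. Springer, 1985.
\bibitem{KP} P. E. Kloeden and E. Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{KM} V. Konakov and E. Mammen. Local limit theorems for transition densities of Markov chains converging to diffusions. \emph{Probab. Theory Related Fields}, 117, 2000.
\bibitem{Ku} H. Kunita. \emph{Stochastic Flows and Jump-Diffusions}. Springer, 2019.
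\bibitem{KS} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 32, 1985.
\bibitem{Mc} D. R. McDonald. On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.}, 24, 1980.
\bibitem{Na} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan}, 18, 1966.
\bibitem{PRR} A. Picarelli, C. Reisinger and J. Rotaetxe Arto. Some regularity and convergence results for parabolic Hamilton-Jacobi-Bellman equations in bounded domains. \emph{J. Differential Equations}, 268, 2020.
\bibitem{RR} C. Reisinger and J. Rotaetxe Arto. Boundary treatment and multigrid preconditioning for semi-Lagrangian schemes applied to Hamilton-Jacobi-Bellman equations. \emph{J. Sci. Comput.}, 72, 2017. arXiv:1605.04821.
\bibitem{Rey} C. Rey. H\"ormander properties of discrete-time Markov processes. arXiv:2401.01167.
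\bibitem{St} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{Wa} J. B. Walsh. The rate of convergence of the binomial tree scheme. \emph{Finance Stoch.}, 7, 2003.
\end{thebibliography}

\end{document}
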